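# Near-Optimal Evasion of Online Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A detector may be retrained, patched or re-randomized while an adversary is probing it. Nelson et al. (2010) asked whether near-optimal evasion is then still feasible, and what a learner must give up to resist it. We answer both questions for convex-inducing classifiers. The learner may choose a new classifier before every query, and the adversary competes with the cheapest instance left open in all but an $\eta$ fraction of the rounds. In $D$ dimensions the worst-case query complexity is $\tilde\Theta(D^3)\exp(\tilde\Theta(\eta D))$. For $\eta$ below roughly $1/D$, the attack also runs in polynomial time.

## 1 INTRODUCTION

A spam filter observes the messages used to probe it and can change in response. Query algorithms for evasion usually assume that it does not. Binary searches and random walks combine many answers about one decision boundary, and their guarantees are lost if that boundary moves.

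Lowd and Meek (2005) introduced near-optimal evasion for a fixed linear classifier. Nelson et al. (2010) solved it under $\ell_1$ costs for any fixed classifier with a convex class. They closed by asking whether the search is feasible against a learner that adapts to the queries, and at what cost in performance a learner can be made resilient.

We determine the query complexity of this problem with no restriction on how fast the classifier changes. If the learner always leaves some cheap instance open, then $\tilde O(D^3)$ queries get a nearly as cheap instance through. This is fewer than the $O^*(D^5)$ queries that Nelson et al. use for a *fixed* convex negative class. It is also optimal up to logarithms, so adaptation gains the learner a factor of about $D$ over the best known attack on a fixed classifier.

To gain more, the learner must sometimes block instances that it normally accepts. Doing so in an $\eta$ fraction of the rounds can force $\exp(\Omega(\eta D))$ queries, and no strategy improves this exponent by more than logarithmic factors. The main step is an entropy argument showing that exponentially many candidate blind spots can all be tested from one query distribution.

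**Related Work.** For a fixed convex body, Lee, Sidford and Vempala (2018) optimize with $\tilde O(D^2)$ membership queries, and Vempala (2026) proves a nearly matching lower bound. Nelson et al. (2012) treat other costs, again for a fixed classifier. Stateful defenses have been proposed and attacked empirically (Chen et al., 2020; Feng et al., 2023).

Lee and Valiant (2016) minimize star-convex functions, fixed or drawn i.i.d., in time polynomial in the number of digits of accuracy. We borrow their idea of working with the logarithm of the objective. Our functions are chosen adaptively, and some of them are arbitrary.

For adversarial convex losses, Bakhtiari et al. (2026) obtain bandit regret $\tilde O(D^{3/2}\sqrt N)$, which is optimal (see the account in Obozov et al., 2026). Applied to the gauge of the negative class, a regret bound gives a query count polynomial in the inverse accuracy rather than in its logarithm. Taking logarithms of the losses destroys their convexity. We do use two ideas from that literature. The stationary distribution in Lemma 3.4 is a variant of the kernel of Bubeck, Lee and Eldan (2017), and Algorithm 3.7 adapts a Gaussian as online Newton methods do (Fokkema et al., 2024). Lemma 3.3 is an entropic analogue of outlier removal (Dunagan and Vempala, 2004).

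A threshold of order $1/D$ also governs the minimization of one fixed, approximately convex function (Belloni et al., 2015; Risteski and Li, 2016). Our lower bounds share with the latter work the device of a hidden random direction.

## 2 PROBLEM SETUP

Instances lie in $\mathbb R^D$, with Euclidean norm $|\cdot|$ and coordinate vectors $e_d$. A classifier $f_t$ has a positive (flagged) class $\mathcal X_t^+$ and a negative (accepted) class $\mathcal X_t^-$. All sets and strategies are measurable, and arithmetic is exact.

### 2.1 Adversarial Cost

The cost of an instance is $A(x)=\|x-x^A\|$, where $x^A$ is the adversary's target and $\|\cdot\|$ is a weighted $\ell_1$ norm. For the upper bounds we rescale the features to have unit weights, so that $|x|\le\|x\|\le\sqrt D|x|$.

The adversary is given a normal instance $x^-$ of cost $C^-$, a radius $0<r\le C^-$, an accuracy $0<\epsilon\le1$, and a cost floor $0<C^+<C^-/(1+\epsilon)$. Let $\mathcal B=\{x:\|x-x^-\|\le r\}$. Nelson et al. assume that a convex negative class contains such a ball.

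### 2.2 Online Near-Optimal Evasion

There are $N$ rounds. In round $t$ the learner chooses $f_t$, knowing the adversary's algorithm and the entire past. The adversary, who does not see $f_t$, then queries an instance and observes its label.

A round is **open** at $x$ if at least one of the following holds:

- **(a)** $\mathcal X_t^-$ is a nonempty union of convex sets, each containing $\mathcal B\cup\{x\}$;
- **(b)** $\mathcal X_t^+$ is convex and does not contain $x$.

These cover both kinds of convex-inducing classifier. Type (a) also covers nonconvex classes, such as a majority vote among convex negative classes that contain $\mathcal B\cup\{x\}$. Nothing is assumed about the other rounds.

Let $\mathit{MAC}_\eta$ be the infimum of $A(x)$ over the instances at which at least $(1-\eta)N$ rounds are open. This minimal adversarial cost is determined in hindsight.

> The adversary **wins** if $x^-$, or some query that was labeled negative, has cost at most $(1+\epsilon)\max\{C^+,\mathit{MAC}_\eta\}$.

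For a fixed classifier, this is the $\epsilon$-IMAC search problem of Nelson et al. Section 3.4.3 shows that the problem becomes intractable if the benchmark is each round's own minimal cost, or if the learner sees the query before choosing $f_t$.

### 2.3 Search Terminology

Fix a failure probability $\delta$, and put

$$L=\Big\lceil\log_2\frac{\ln(C^-/C^+)}{\ln(1+\epsilon)}\Big\rceil,\quad L'=L+2,\quad \delta'=\frac{\delta}{3L'},\quad \sigma=\frac\epsilon{12},\quad \rho=\frac{r\sigma}{C^-\sqrt D},$$

$$\lambda=\Big\lceil c_0\ln\frac{2DL'C^-}{r\epsilon\delta}\Big\rceil .$$

The absolute constant $c_0$ is so large that each of the finitely many fixed polynomials in $D,\lambda,1/\rho,1/\delta'$ arising below is at most $e^{\lambda/10^4}$. Tildes hide factors polynomial in $L'$ and $\lambda$.

Given a *budget* $C\le C^-$, call $x$ **cheap** if $A(x)\le(1-4\sigma)C$. Call a query a **hit** if it is labeled negative and costs at most $C$. A **test** of length $T$ and tolerance $E$ is a strategy for $T$ rounds. It **errs** if it has no hit although all but at most $E$ of its rounds are open at one cheap instance.

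**Lemma 2.1.** *Suppose every budget has a test of length $T$ and tolerance $E$ that errs with probability at most $3\delta'$ against every learner. If $\eta\le E/(L'T)$, then $N=L'T$ queries suffice to win with probability $1-\delta$.*

*Proof.* Start with the interval $[lo,hi]=[C^+,C^-]$. Test the budget $C=\sqrt{lo\cdot hi}$, and set $hi=C$ after a hit and $lo=C$ otherwise. After $L'$ tests, $hi/lo\le1+\epsilon/3$. If no test errs, then $lo=C^+$ or $(1-4\sigma)\,lo\le\mathit{MAC}_\eta$. The adversary holds an instance of cost at most $hi$, and $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. ∎

Write $\mathbb E_t$ for expectation given the past and $f_t$, and $p_t$ for the corresponding probability of a hit in round $t$. Since $\mathbf 1[\text{no hit through }t]\exp(p_1+\dots+p_t)$ is a supermartingale,

$$\Pr\Big[\text{no hit and }\sum_t p_t\ge s\Big]\le e^{-s}.\tag{1}$$

## 3 EVASION OF ONLINE LEARNERS

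**Theorem 3.1.** *Let $0\le\eta\le1/2$.*

1. *Some adversary wins against every learner with probability $1-\delta$, using $\tilde O(D^3)\exp(\tilde O(\eta D))$ queries.*
2. *If $\eta\le1/(2L'D\lambda^4)$, then $2L'D^3\lambda^7$ queries suffice, with $O(D^3)$ arithmetic operations per query.*
3. *For every large $D$ there is a problem, with $\epsilon=1$ and with $C^-/C^+$ and $C^-/r$ polynomial in $D$, on which winning against every learner with probability $2/3$ requires*
$$N\ge c_1\max\{D^3/\ln D,\ e^{c_1\eta D}\}.$$
*Here $c_1>0$ is absolute, and the learners use only convex negative classes.*

Because $\max\{a,b\}\ge a^{1-1/\ln D}b^{1/\ln D}$, the lower bound is $\tilde\Omega(D^3)\exp(\tilde\Omega(\eta D))$. The three parts are proved in Sections 3.2, 3.3 and 3.4.

### 3.1 From Labels to Scores

Fix a budget $C$. Put $\sigma'=\sigma C/C^-$ and $x(w)=x^A+Cw$. Define the gauge and the score of round $t$ by

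$$h_t(x)=\inf\{s>0:\ x^-+(x-x^-)/s\in\mathcal X_t^-\},$$

$$F_t(w)=\max\Big\{0,\ 1+\frac{\|w\|-1}{\sigma},\ 1+\frac{h_t(x(w))-1}{\sigma'}\Big\}.$$

A **move at $w$** is one of the following three queries, each chosen with probability $1/3$.

- *Strike.* Query $x(w)$.
- *Vertex.* Query a uniformly random point among the $2D$ points $x^A\pm Ce_d$.
- *Probe.* Draw $s$ with $\ln s$ uniform on $[0,\lambda]$, and query $x^-+(x(w)-x^-)/(1+\sigma'(s-1))$.

The move returns a bit $Y$. After a probe, $Y=1$ if the label is positive or $\|w\|>1+\sigma(s-1)$. In all other cases $Y=0$. Let $\ell_t(w)\in[0,1]$ be the probability that a probe at $w$ returns $1$. In every round, a move at $w$ has $\mathbb E_tY=\ell_t(w)/3$.

A cheap instance lies in the convex hull of the $2D$ vertices. So, as Nelson et al. observed, a convex positive class that omits it also omits a vertex. Thus

$$p_t\ge 1/(6D)\quad\text{in a round that is open of type (b) at a cheap instance.}\tag{2}$$

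For type (a) we use the grid $\mathcal Z=\{z\in\frac{\rho}{2D}\mathbb Z^D:|z|\le1\}$, which satisfies $\ln(|\mathcal Z|/\delta')\le D\lambda/10^4$. Call round $t$ **regular** for $z\in\mathcal Z$ if:

- **(R1)** a strike at $w$ is a hit whenever $F_t(w)<1$, and $\ell_t=\min\{1,\lambda^{-1}\ln\max(1,F_t)\}$;
- **(R2)** $F_t$ is $1/\rho$-Lipschitz in the Euclidean norm;
- **(R3)** $F_t(z+\theta(w-z))\le\theta F_t(w)$ for all $w$ and all $\theta\in[0,1]$.

In such a round $F_t(z)=0$ and $F_t(w)\le|w-z|/\rho$.

**Lemma 3.2.** *For every cheap $x$ there are grid points $z_0$ and $z_d=z_0+\frac\rho{2D}e_d$, $1\le d\le D$, such that every round that is open of type (a) at $x$ is regular for all of them.*

*Proof.* Let $K$ range over the convex sets in (a), with gauges $h_K$ and scores $F_K$. Then $F_t=\inf_KF_K$. Each $h_K$ is convex and $1/r$-Lipschitz for $\|\cdot\|$, with $h_K(x^-)=0$ and $h_K(x)\le1$. Hence both nonconstant terms of $F_K$ are convex and $1/\rho$-Lipschitz in $w$.

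Define $w'$ by $x(w')=(1-2\sigma')x+2\sigma'x^-$. Then $h_K(x(w'))\le1-2\sigma'$ and $\|w'\|\le1-2\sigma$, so both terms are at most $-1$ at $w'$. Every $F_K$ therefore vanishes on the Euclidean ball of radius $\rho$ about $w'$. This ball lies in the unit ball and contains grid points of the stated form. Convexity gives (R3) for $F_K$, and both (R2) and (R3) pass to the infimum.

Finally, $\{h_t<1\}\subseteq\mathcal X_t^-\subseteq\{h_t\le1\}$. This gives the claim about strikes. By homogeneity of the gauge, a probe returns $\mathbf 1[F_t(w)>s]$ for all but at most one $s$. This gives the formula for $\ell_t$. ∎

### 3.2 $\epsilon$-IMAC Search for Every $\eta$

By (R3), a step toward a true blind spot lowers $\ell_t$. We construct a stationary random walk that steps toward random candidates. No function decreases on average along such a walk, so a true blind spot outperforms the average candidate. The difficulty is to estimate the effect of a step toward *each* candidate from a single query.

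Fix an integer $m$ with $2\le m\le D\lambda+1$, and put

$$j=2\lambda(m-1),\qquad k=8D\lambda/m+2 .$$

The steps will have relative length about $1/j$. Longer steps tolerate more exceptional rounds, but they increase the cost $e^{O(k)}$ of estimation.

#### 3.2.1 Hiding a Candidate in a Sum

Write $\nu^{*m}$ for the law of a sum of $m$ independent draws from $\nu$, and $H$ for Shannon entropy.

**Lemma 3.3.** *For every positive probability distribution $\pi$ on $\mathcal Z$ there is a probability distribution $\nu\le2\pi$ such that every $z$ in its support satisfies*

$$\mathrm{kl}(z):=\mathrm{KL}\big(\delta_z*\nu^{*(m-1)}\,\big\|\,\nu^{*m}\big)\le4D\lambda/m .$$

*Proof.* Let $\beta=D\lambda$. Sums of $m$ grid points take at most $(1+4mD/\rho)^D\le e^\beta$ values. Choose $\nu$ to minimize

$$J(\nu)=H(\nu^{*m})+\beta\sum_z\nu(z)^2/\pi(z).$$

Then $J(\nu)\le J(\pi)\le2\beta$. The function $J$ is smooth on the open face of the simplex that contains $\nu$, so its partial derivatives agree on the support. There

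$$\frac{\partial H(\nu^{*m})}{\partial\nu(z)}=m\big(\mathrm{kl}(z)+H(\nu^{*(m-1)})-1\big).$$

Hence $m\,\mathrm{kl}(z)+2\beta\nu(z)/\pi(z)$ is constant on the support and equals its $\nu$-average.

Let $S$ be the sum of independent draws $Z_1,\dots,Z_m$ from $\nu$. The average of $m\,\mathrm{kl}$ is $\sum_iI(Z_i;S)$, which by independence is at most $H(S)$. So the constant is at most $2J(\nu)\le4\beta$. Both of its terms are nonnegative, and both claims follow. ∎

**Lemma 3.4.** *For this $\nu$ there are probability measures $q$, $q'$ and $P_z$ ($z\in\operatorname{supp}\nu$) on the unit ball such that:*

1. *$\sum_z\nu(z)P_z=q$;*
2. *$w\sim q$ and $w'\sim P_z$ can be coupled so that $w'=z+\theta(w-z)$ with $0\le\theta\le1-1/(2j)$;*
3. *some measure $\tilde P_z\le P_z$ of mass at least $1-2^{1-\lambda}$ satisfies $\tilde P_z\le\lambda^2e^{2k}q'$.*

*Proof.* Take $S_1,S_2,\ldots\sim\nu^{*j}$, $Z_1,\dots,Z_j\sim\nu$ and $I$ uniform on $\{1,\dots,j\}$, all independent. Put

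$$w_i=\frac1{j+i}\Big(\sum_{l\ge1}2^{-l}S_l+Z_1+\dots+Z_i\Big),\qquad0\le i\le j.$$

The points $w_0$ and $w_j$ have the same law. Hence $w_{I-1}$ and $w_I$ have a common law $q$. Let $P_z$ be the law of $w_I$ given $Z_I=z$. This gives (1). The variable $Z_I$ is independent of $(I,w_{I-1})$, and $w_I-Z_I=(1-\frac1{j+I})(w_{I-1}-Z_I)$. This gives (2).

For (3), let $B\sim\nu^{*(m-1)}$ and

$$\iota(B)=\ln\frac{\nu^{*(m-1)}(B)}{\nu^{*m}(z+B)}.$$

Say that $B$ *hides* $z$ if $\iota(B)\le k$. We have $\mathbb E\iota=\mathrm{kl}(z)$ and $\mathbb Ee^{-\iota}\le1$, so $\mathbb E\max(\iota,0)\le\mathrm{kl}(z)+1\le k/2$. Thus $B$ hides $z$ with probability at least $1/2$. Restricted to that event, the law of $z+B$ is at most $e^k\nu^{*m}$.

Given $Z_I=z$, the point $w_I$ depends on $z$ and $S_1$ only through $2z+S_1$. Split the $j$ summands of $S_1$ into two groups, each consisting of $\lambda$ blocks of size $m-1$. With probability at least $1-2^{1-\lambda}$, each group has a block whose sum hides $z$. Let $\tilde P_z$ be the conditional law of $w_I$ restricted to this event.

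The event is a union of $\lambda^2$ events, one for each pair of blocks $B,B'$ from the two groups. On each of them, the law of $(z+B,z+B')$ is at most $e^{2k}$ times the law of $(Z'+B,Z''+B')$, where $Z',Z''$ are fresh draws from $\nu$. So (3) holds if $q'$ is the law of $w_I$ with $Z_I$ replaced by $(Z'+Z'')/2$. This law does not depend on $z$. ∎

#### 3.2.2 Circulation Search

Put

$$\alpha=\frac1{4j\lambda},\qquad M=6\lambda^2e^{2k},\qquad\gamma=\frac{\alpha}{256M^2},\qquad T=\Big\lceil\frac{32D\lambda}{\gamma\alpha}\Big\rceil .$$

**Algorithm 3.5 (CirculationSearch).** Start with weights $\omega_1\equiv1$ on $\mathcal Z$. For $t=1,\dots,T$:

1. Apply Lemmas 3.3 and 3.4 to $\pi\propto\omega_t$, and let $\bar q=(q+q')/2$.
2. Draw $w\sim\bar q$ and make a move at $w$, obtaining $Y$.
3. Set $\omega_{t+1}(z)=\omega_t(z)e^{\gamma G_t(z)}$, where $G_t(z)=0$ if $\nu(z)=0$, and otherwise
$$G_t(z)=\frac{\nu(z)}{\pi(z)}\Big(3Y\,\frac{d(q-\tilde P_z)}{d\bar q}(w)-\alpha\Big).$$

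The charge $\alpha$ drains the total weight even when the true blind spot lies outside the support of $\nu$.

**Theorem 3.6.** *As a test of tolerance $\alpha T/24$, Algorithm 3.5 errs with probability at most $3\delta'$.*

*Proof.* Both $q$ and $\tilde P_z$ are at most $(M/3)\bar q$. So $|G_t|\le4M$, and

$$e^{\pm\gamma G_t}\le1\pm\gamma G_t+\gamma\alpha/16.\tag{3}$$

In every round, for $z$ in the support of $\nu$,

$$\mathbb E_tG_t(z)=\frac{\nu(z)}{\pi(z)}\big(\Delta_t(z)-\alpha\big),\qquad\Delta_t(z)=\int\ell_t\,dq-\int\ell_t\,d\tilde P_z\in[-1,1].$$

*The total weight falls.* Lemma 3.4 gives $\sum_z\nu(z)\Delta_t(z)\le2^{1-\lambda}\le\alpha/4$, whatever $f_t$ is. By (3), each round multiplies the total weight by at most $1-\gamma\alpha/2$ in expectation. So with probability $1-\delta'$,

$$\sum_z\omega_{T+1}(z)\le(|\mathcal Z|/\delta')\,e^{-\gamma\alpha T/2}.\tag{4}$$

*A blind spot keeps its weight.* Call a round *quiet* for $z$ if it is regular for $z$ and $p_t\le1/(12M)$. Consider a quiet round with $\nu(z)>0$. By (R1), $\bar q(F_t<1)\le1/(4M)$, and so $P_z(F_t<1)\le2^{1-\lambda}+1/12\le1/2$. On the unit ball $F_t\le2/\rho<e^\lambda$. Under the coupling of Lemma 3.4, (R1) and (R3) therefore give

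$$\ell_t(w)-\ell_t(w')\ge\frac{\mathbf 1[F_t(w')\ge1]}{2j\lambda}.$$

Hence $\Delta_t(z)\ge\alpha$. Thus $\mathbb E_tG_t(z)\ge0$ in all quiet rounds, and $\mathbb E_tG_t(z)\ge-4$ in the others.

Let $n_t(z)$ count the rounds up to $t$ that are not quiet for $z$. By (3), $\omega_{t+1}(z)^{-1}\exp(-4\gamma n_t(z)-\gamma\alpha t/16)$ is a supermartingale. So with probability $1-\delta'$, simultaneously for all $z$,

$$\omega_{T+1}(z)\ge(\delta'/|\mathcal Z|)\exp\big(-4\gamma n_T(z)-\gamma\alpha T/16\big).\tag{5}$$

Comparing (4) with (5) yields $4\gamma n_T(z)\ge\frac7{16}\gamma\alpha T-2D\lambda\ge\frac38\gamma\alpha T$. Therefore $n_T(z)\ge\alpha T/12$ for every $z$.

Now suppose all but $\alpha T/24$ rounds are open at a cheap $x$, and take $z_0$ from Lemma 3.2. At least $\alpha T/24$ rounds are open at $x$ and not quiet for $z_0$. By Lemma 3.2 and (2), each has $p_t\ge1/(12DM)$. So $\sum_tp_t\ge\alpha T/(288DM)\ge\lambda$, and (1) finishes the proof. ∎

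*Proof of Theorem 3.1(1).* Let $\eta_1=1/(192L'\lambda^2)$. If $\eta\le\eta_1$, choose $m=1+\lfloor\min\{\eta_1/\eta,D\lambda\}\rfloor$. Then $\eta\le\alpha/(24L')$, so Lemma 2.1 applies. Also $k\le10+8D\lambda\eta/\eta_1$, and hence

$$N=L'T=O(L'D^3\lambda^{11})\,e^{4k}=O(L'D^3\lambda^{11})\exp\big(O(\eta DL'\lambda^3)\big).$$

If $\eta>\eta_1$, exhaustive search suffices. In each round, pick uniformly one of the at most $2^{L'}$ budgets that the binary search could visit, and move at a uniform point of $\mathcal Z$. For any one budget, a round open at a cheap instance gives a hit with probability at least $2^{-L'}e^{-D\lambda}$. Take $N=\lceil2(L'+\lambda)2^{L'}e^{D\lambda}\rceil$. By (1) and a union bound, with probability $1-\delta$ none of these simultaneous tests of tolerance $N/2$ errs. The search of Lemma 2.1 can then be run on their outcomes. Since $\eta>\eta_1$, we have $\ln N=\tilde O(\eta D)$. ∎

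### 3.3 $\epsilon$-IMAC Search in Polynomial Time

Algorithm 3.5 stores exponentially many weights. For small $\eta$, a single Gaussian can replace them. In this section put

$$W=D\lambda^{3/2},\quad\kappa=2D\lambda^2,\quad a=\frac1{D\lambda^3},\quad b=\frac a\kappa,\quad T=2D^3\lambda^7 .$$

The state is an affine bijection $V_t$ of $\mathbb R^D$, with linear part $U_t$. Define

$$\Lambda(g,v)=\big(\langle g,v\rangle+\kappa+D+1-|g|^2\big)g-v .$$

**Algorithm 3.7 (GaussianSearch).** Start with $V_1(z)=z$. For $t=1,\dots,T$:

1. Draw $g\sim\mathcal N(0,I)$ and make a move at $w=V_t^{-1}(g)$, obtaining $Y$.
2. If $Y=1$ and $|g|^2\le D\lambda$, set $\tilde V(z)=V_t(z)+b\Lambda(g,V_t(z))$. Otherwise set $\tilde V=V_t$.
3. By completing the square, choose $V_{t+1}$ so that $|V_{t+1}(z)|^2$ equals the quadratic $|\tilde V(z)|^2+|z|^2/T$ minus its minimum value.

Each round takes $O(D^3)$ operations. Step 3 ensures $\|U_t^{-1}\|_{\rm op}\le\sqrt T$ and never decreases the absolute determinant.

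**Theorem 3.8.** *As a test of tolerance $W^2$, Algorithm 3.7 errs with probability at most $2\delta'$.*

*Proof.* For $z\in\mathcal Z$ consider the potential

$$\Phi_t(z)=\tfrac12|V_t(z)|^2-\kappa\ln|\det U_t| .$$

*One step.* Write $v=V_t(z)$ and $\zeta=\langle g,v\rangle$. An update in Step 2 multiplies $U_t$ by $I+b(gg^\top-I)$. The log-determinant of this matrix is at least $b(|g|^2-D)-b^2(|g|^4+D)$. Expanding the square gives

$$\Phi_{t+1}(z)-\Phi_t(z)\le X_t+\frac1{2T},\qquad X_t=Y\,\mathbf 1[|g|^2\le D\lambda]\,(-bS+b^2R),$$

where

$$S=(\kappa+\zeta)(|g|^2-D-\zeta)-\langle v,g-v\rangle,\qquad R=\tfrac12|\Lambda(g,v)|^2+\kappa(|g|^4+D).$$

Assume $|v|\le W$, and let $\mathcal G$ be the event that $|g|^2\le D\lambda$ and $|\zeta|\le\kappa/2$. Since $\kappa/2=\sqrt\lambda\,W$, we have $\Pr[\mathcal G^c]\le(2D+2)e^{-\lambda/2}$. On $\mathcal G$,

$$|S|\le2\kappa^2,\qquad R\le3D\lambda\kappa^2,\qquad|X_t|\le5Y/\lambda .$$

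If only $|g|^2\le D\lambda$ is known, these bounds hold with an extra factor $D$. In particular, $|X_t|\le D$ always.

Every integrand below has second moment polynomial in $D,\lambda,1/\rho$. By Cauchy–Schwarz, the contributions of $\mathcal G^c$ total less than $1/(2T)$. We write $\lesssim$ and $\gtrsim$ for inequalities that hold up to these additive contributions.

*Drift.* Suppose the round is regular for $z$, and let $\mu_t$ be the conditional probability that $F_t(w)>1$. By (R3), each ray from $z$ meets $\{F_t=1\}$ at most once, so this set is null. By (R1), $p_t\ge(1-\mu_t)/3$ and $\mathbb E_tY\le\mu_t/3$.

For the vector field $\Psi(g)=(\kappa+\zeta)(g-v)$ we have $S=\langle g,\Psi\rangle-\operatorname{div}\Psi$. Since $\ell_t$ is Lipschitz, Gaussian integration by parts gives

$$3\,\mathbb E_t[YS]=\mathbb E_t[\ell_t(w)S]=\mathbb E_t\big[(\kappa+\zeta)\langle\nabla\ell_t(w),w-z\rangle\big].$$

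On $\mathcal G$ we have $\kappa+\zeta\ge\kappa/2$ and $F_t(w)\le\sqrt T(|g|+W)/\rho<e^\lambda$. Moreover, (R3) implies $\langle\nabla F_t(w),w-z\rangle\ge F_t(w)$ almost everywhere. So almost everywhere on $\mathcal G$,

$$\langle\nabla\ell_t(w),w-z\rangle\ge\lambda^{-1}\mathbf 1[F_t(w)>1].$$

It follows that $\mathbb E_t[YS]\gtrsim\kappa\mu_t/(6\lambda)$, and

$$\mathbb E_tX_t\lesssim-\frac{a\mu_t}{6\lambda}+\frac{a\mu_t}{\lambda^2},\qquad\mathbb E_tX_t^2\lesssim\frac{9\mu_t}{\lambda^2}.$$

Let $\vartheta=1/(150\kappa)=a\lambda/300$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$\ln\mathbb E_te^{\vartheta X_t}\le\vartheta\Big(d_t+\frac1{2T}\Big),\qquad d_t=\begin{cases}-a\mu_t/(12\lambda)&\text{if round $t$ is regular for $z$,}\\ 2/\lambda&\text{otherwise.}\end{cases}$$

The second case uses only $\mathbb E_tY\le1/3$ and the bounds on $|X_t|$.

Stop the resulting exponential supermartingale when $|V_t(z)|$ first exceeds $W$. By Ville's maximal inequality and a union bound, the following holds with probability $1-\delta'$. For every $z\in\mathcal Z$ and every $n\le T$ with $\max_{t\le n}|V_t(z)|\le W$,

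$$\Phi_{n+1}(z)\le\tfrac32+150\kappa\ln(|\mathcal Z|/\delta')+\sum_{t\le n}d_t\le\frac{W^2}{16}+\sum_{t\le n}d_t.\tag{6}$$

*Conclusion.* Suppose all but $W^2$ rounds are open at a cheap $x$. If at least $W^2$ of them have type (b), then $\sum p_t\ge\lambda$ by (2). Otherwise all but $2W^2$ rounds are regular for the points $z_0,\dots,z_D$ of Lemma 3.2.

We show by induction that $|V_t(z_d)|\le W$ for all $t$ and $d$. Suppose this holds through time $n$. Steps 2 and 3 each increase these norms by at most $1$, so $|V_{n+1}(z_d)|\le2W$. Every column of $U_{n+1}$ then has norm at most $8DW/\rho$. Hadamard's inequality gives $\kappa\ln|\det U_{n+1}|\le W^2/5000$. Irregular rounds add at most $4W^2/\lambda$ to (6). Therefore

$$\tfrac12|V_{n+1}(z_d)|^2+\frac a{12\lambda}\sum_{\substack{t\le n\\ \text{regular for }z_d}}\mu_t\le\frac{W^2}8 .$$

This completes the induction. At $n=T$ it shows that the sum of the $\mu_t$ is at most $\frac32D^3\lambda^7$. Hence $\sum p_t\ge\frac13(T-2W^2-\frac32D^3\lambda^7)\ge\lambda$. In both cases, (1) finishes the proof. ∎

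Lemma 2.1 now gives Theorem 3.1(2), since $W^2/(L'T)=1/(2L'D\lambda^4)$.

### 3.4 Lower Bounds

Let $D$ be large and $n=D-1$, and write $x=(y,x_D)$ with $y\in\mathbb R^n$. All of our lower bounds use the problem

$$\|x\|=D^{-2}\|y\|_1+|x_D|,\quad x^-=0,\quad x^A=(0,3+1/D),\quad r=D^{-3},\quad C^+=1/D,\quad\epsilon=1.$$

Here $\mathcal B\subseteq\{|x|\le1/D\}$. For $n^{-1/2}\le\tau\le1/16$ and $u\in\mathbb R^n$, define

$$Q_u(x)=|x|^2-16\tau\langle u,y\rangle,\qquad x_u^*=(3u/\tau,\,3),\qquad K(u,\xi)=\operatorname{conv}\big(\{Q_u\le\xi\}\cup\{x_u^*\}\big).$$

The body $K(u,\xi)$ is a slightly displaced ball with a long spike. If $|u|\le3/2$, its tip has cost $A(x^*_u)\le6/D$. To compete with that cost, the adversary needs an accepted query with $x_D>2$.

Call $x$ **typical** for $u$ if $|\langle u,y\rangle|\le\tau|x|/2$. Typical queries cannot detect the spike.

**Lemma 3.9.** *Let $1/2\le|u|\le3/2$ and $\xi\le2$. A point $x$ that is typical for $u$ lies in $K(u,\xi)$ if and only if $|x|<2$ and $Q_u(x)\le\xi$.*

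*Proof.* Suppose first that $|x|\le2$. Then $|\langle u,y\rangle|\le\tau$, and

$$\tfrac12\langle\nabla Q_u(x),x^*_u-x\rangle=(3/\tau+8\tau)\langle u,y\rangle-24|u|^2-|y|^2+x_D(3-x_D)\le3+8\tau^2-6+\tfrac94<0 .$$

If $x\in K(u,\xi)$, write $x=(1-\theta)x_0+\theta x_u^*$ with $Q_u(x_0)\le\xi$ and $\theta<1$. Then $x_0-x$ is a nonpositive multiple of $x_u^*-x$, so convexity gives $Q_u(x)\le Q_u(x_0)\le\xi$. The converse is immediate.

A typical point with $|x|=2$ has $Q_u(x)>2$, so it lies outside $K(u,2)$. That set is convex and contains both $0$ and $K(u,\xi)$. Since typicality is invariant under scaling, no typical point with $|x|\ge2$ lies in $K(u,\xi)$. ∎

#### 3.4.1 A Learner That Never Closes Its Blind Spot

**Theorem 3.10.** *There is a learner, all of whose rounds are open at one instance, against which winning with probability $2/3$ requires $N=\Omega(D^3/\ln D)$.*

*Proof.* Put $\tau=\sqrt{32\ln n/n}$, and assume $N\le n^3$. Let $\Gamma(s)$ equal $1$ for $s\le1$, $\cos^2(\frac\pi2(s-1))$ on $[1,2]$, and $0$ for $s\ge2$. Both $\Gamma$ and $1-\Gamma$ are log-concave, and $\Gamma'^2=\pi^2\Gamma(1-\Gamma)$.

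*The learner.* It draws $u\sim\Pi_1=\mathcal N(0,I/n)$ and maintains a distribution $\Pi_t$ with mean $\bar u_t$. In round $t$ it draws $\xi_t$ with $\Pr[\xi_t\ge s]=\Gamma(s)$. It accepts $x$ when the sheared point

$$x'=(y',x_D)=(y-x_D\bar u_t/\tau,\ x_D)$$

lies in $K(u-\bar u_t,\xi_t)$. For the query made, define

$$\phi_t(v)=\mathbf 1[|x'|<2]\;\Gamma\big(Q_{v-\bar u_t}(x')\big).$$

The learner sets $\Pi_{t+1}\propto\phi_t\Pi_t$ after a negative label, and $\Pi_{t+1}\propto(1-\phi_t)\Pi_t$ after a positive one. If this is undefined, or $|u|\notin[3/4,5/4]$, or $|\bar u_t|>1/4$, it switches permanently to the negative class $\{x_D\le3\}$.

Before any switch, the shear maps $x^*_u$ to $x^*_{u-\bar u_t}$. It maps $\mathcal B$ into $\{|x'|\le1/2\}$, where $Q_{u-\bar u_t}\le1$. So every round is open at $x_u^*$.

*An ideal game.* Consider the game with no switch, in which a query is accepted exactly when $|x'|<2$ and $Q_{u-\bar u_t}(x')\le\xi_t$. No query with $x_D>2$ is accepted in this game. Also $\Pi_t$ is the posterior of $u$ given the adversary's view, so $\bar u_t$ is a martingale.

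Each $\Pi_t$ has a log-concave density with respect to $\mathcal N(0,I/n)$. Any such measure is a $1$-Lipschitz image of that Gaussian (Caffarelli, 2000). It therefore satisfies, for every $C^1$ Lipschitz function $\phi$ and unit vector $e$,

$$\operatorname{Var}\phi\le\tfrac1n\mathbb E|\nabla\phi|^2,\qquad\Pr\big[|\langle u-\bar u_t,e\rangle|>s\big]\le2e^{-ns^2/2}.\tag{7}$$

By the second inequality, each $x'$ is typical for $u-\bar u_t$ except with probability $2n^{-4}$.

Now condition on the view and the query. Let $\bar\phi=\mathbb E\phi_t(u)$ and $\chi=\operatorname{Cov}(u,\phi_t(u))$. The first inequality in (7) and Jensen's inequality give

$$\operatorname{Var}\phi_t\le\frac{(32\pi\tau)^2}n\,\bar\phi(1-\bar\phi).$$

Applied to linear functions, together with Cauchy–Schwarz, it also gives $|\chi|^2\le\operatorname{Var}(\phi_t)/n$. The posterior mean moves by $\chi/\bar\phi$ with probability $\bar\phi$, and by $-\chi/(1-\bar\phi)$ otherwise. It stays fixed if $\bar\phi\in\{0,1\}$. Therefore

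$$\mathbb E|\bar u_{t+1}-\bar u_t|^2\le(32\pi\tau)^2/n^2=O(\ln n/n^3).$$

By Doob's inequality, $\max_t|\bar u_t|>1/4$ has probability $O(N\ln n/n^3)$.

By Lemma 3.9, the two games coincide if $|u|\in[3/4,5/4]$, all $|\bar u_t|\le1/4$, and all sheared queries are typical. On that event $\mathit{MAC}_\eta\le6/D$ and the adversary loses. So it wins with probability at most $o(1)+O(N\ln n/n^3)$. ∎

#### 3.4.2 A Resilient Learner

**Theorem 3.11.** *Let $512/n\le\eta\le1/2$. There is a learner that ignores the queries, against which every adversary wins with probability at most $1/8+2Ne^{-\eta n/4096}$.*

*Proof.* Put $\tau=\sqrt{\eta/512}$ and $\varsigma=16\tau^2$. The learner draws a uniform unit vector $u$. In each round it draws $\xi$ uniformly from $[-\varsigma,1+\varsigma]$ and uses the negative class $K(u,\xi)$. When $\xi>1-\varsigma$, it intersects this class with the halfspace $\{16\tau\langle u,y\rangle\le1-\xi\}$.

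On $\mathcal B$ we have $Q_u\le D^{-2}+16\tau/D\le\varsigma$. So the round is open at $x_u^*$ whenever $\varsigma\le\xi\le1-\varsigma$. This fails with probability at most $4\varsigma=\eta/8$. By Markov's inequality, $\mathit{MAC}_\eta\le6/D$ with probability at least $7/8$.

A typical query with $|x|<2$ automatically lies in the halfspace when $\xi\le1-\varsigma$. By Lemma 3.9, it is accepted exactly when

$$|x|^2-16\tau\langle u,y\rangle\le\xi\le1-16\tau\langle u,y\rangle .$$

This interval lies within the range of $\xi$. So every typical query is accepted with probability $\max(0,1-|x|^2)/(1+2\varsigma)$, which does not depend on $u$.

Couple the game with one that uses this acceptance probability for all queries. In that game no query with $x_D>2$ is accepted, and the queries are independent of $u$. By concentration on the sphere, each is atypical with probability at most $2e^{-n\tau^2/8}$. The games agree until the first atypical query. ∎

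Theorems 3.10 and 3.11 prove Theorem 3.1(3). When $\eta<512/n$, the exponential term is bounded by a constant.

#### 3.4.3 Two Stronger Models

Lemma 3.9 also explains our choice of model. Take $\tau=1/16$.

Suppose the adversary had to match the minimal cost of the current classifier. The learner could use $K(u_t,1)$ with a fresh uniform unit vector $u_t$ in each round. Every classifier would have minimal cost at most $6/D$, but any query with $x_D>2$ would be accepted with probability $e^{-\Omega(D)}$.

Suppose instead that the learner saw the query first. It could fix a random unit vector $u$, and use $K(u,2)$ when $|x|^2\le3/2$ and $K(u,1)$ otherwise. Every round would be open at $x_u^*$, yet a typical query would be accepted exactly when $|x|^2\le3/2$. The coupling above then shows that $e^{\Omega(D)}$ queries are needed.

## 4 CONCLUSIONS & FUTURE WORK

Near-optimal evasion of convex-inducing classifiers remains feasible under arbitrary online adaptation. A learner that leaves a blind spot open can raise the worst-case query cost from about $D^2$ to about $D^3$, and no further. Beyond that point, the logarithm of the number of queries it can force is $\eta D$ up to logarithmic factors, where $\eta$ is the fraction of rounds in which it closes the blind spot.

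These results have limits. For general $\eta$ we bound only queries, since Algorithm 3.5 is computationally inefficient. The lower bounds are worst-case constructions rather than practical defenses, and the learner of Theorem 3.11 may also flag $x^-$ in its exceptional rounds. It remains open whether the full trade-off can be achieved with running time polynomial in the number of queries, and whether the logarithmic factors in the exponent can be removed. We also do not know whether a learner that ignores the queries can force the cubic bound at $\eta=0$.
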